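# A Short Proof of the Privacy and Error Theorem for Recursive Least Squares in Multi-Participant ARX Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Tan, Wang and Zhang on recursive least squares for ARX systems whose participants add Laplace noise to their data. The theorem asserts $\varepsilon$-differential privacy for every participant and an almost sure bound on the estimation error. Privacy is obtained from one impulse-response estimate and one ratio of densities. The error bound is obtained from the minimizing property of least squares and a scalar strong law, with no Lyapunov recursion. The hypotheses are unchanged, and the error bound is improved by a factor of at least $\sqrt2$. An example shows that the improved bound is attained.

## I. Introduction

When the inputs and the output of a system belong to different parties, identification requires them to share data that may be confidential. Tan, Wang and Zhang [1] let each party perturb its data with Laplace noise before a data center runs recursive least squares. Their main result [1, Theorem 4] shows that this scheme is differentially private for every party and bounds its asymptotic error. The regressors may be unbounded, dependent and nonstationary, and the system noise needs only two conditional moments.

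The privacy assertion is an instance of the Laplace mechanism [2], with the sensitivity of a linear system measured through its impulse response, as in [3]. Most of the work lies in the error bound. Here [1] follows the method of Lai and Wei [4], which is standard in identification and adaptive control [5]–[7]. One derives a recursion for a quadratic form in the parameter error and estimates the terms of its expansion. With perturbed regressors this produces five sums, and the weighted martingale estimate of [6] is applied three times [1, Lemma 4]. One could separate the bias and quote the least-squares estimate of [4] for the remainder, but this would move the recursion into the quoted result.

We start instead from the "be-the-leader" inequality of online learning [8], [9, Lemma 3.1]. For least squares it is a weak form of an exact loss identity [10], [11]. The weak form follows directly from minimality, and it suffices here. Passing from loss inequalities to statistical guarantees is also an existing idea: see [12], [13] for confidence sets and [14] for self-normalized martingales. From [4] we retain the telescoping determinant, the use of Chow's theorem, and the absorption of a martingale by a negative sum of squares.

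The contributions are as follows.

- Theorem 4 of [1] is proved under its original hypotheses. The only limit theorems quoted are Chow's scalar martingale convergence theorem and Kolmogorov's strong law.
- The Lyapunov recursion is replaced by a comparison of two scalar residuals. Only two noise sums remain, and one argument covers both moment conditions of [1].
- The perturbation of the regressors enters with coefficient one, which gives a sharp error bound.

Section II describes the problem. Section III contains the algorithm and the proofs. Section IV gives the example, and Section V concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, and $\|\cdot\|_1$ is the $\ell_1$ norm of a vector or sequence. The law $L(0,b)$ has density $e^{-|x|/b}/(2b)$ and variance $2b^2$. The sum $\sum_{t<k}$ runs over $t=0,\dots,k-1$. The symbols $O$ and $o$ refer to $k\to\infty$ on a fixed sample path, so their constants may be random.

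## II. Problem formulation

The system is

$$
y_{k+1}=\sum_{j=1}^p a_jy_{k+1-j}+\sum_{i=1}^m\sum_{j=1}^{q_i}b_{i,j}u_{i,k+1-j}+\omega_{k+1}
=\theta^T\varphi_k+\omega_{k+1},\qquad k\ge0, \tag{1}
$$

with $y_k=0$ for $k\le0$ and $u_{i,k}=0$ for $k<0$. The unknown vector $\theta\in\mathbb R^n$, where $n=p+\sum_iq_i$, lists the coefficients $a_j$ and $b_{i,j}$. The regressor $\varphi_k$ lists the corresponding outputs and inputs, and $\omega_k$ is the system noise.

Participant $\mathcal P_0$ holds the output, and Participant $\mathcal P_i$, $1\le i\le m$, holds the input $u_i$. For an arbitrary $T_1\ge1$, the secret of $\mathcal P_0$ is $(y_1,\dots,y_{T_1})$, and the secret of $\mathcal P_i$ is $(u_{i,0},\dots,u_{i,T_1-1})$. A secret determines the whole trajectory once the following *side data* are given:

- for $\mathcal P_0$: all inputs, and the noises $\omega_k$ with $k>T_1$;
- for $\mathcal P_i$: all input values outside the secret, and all system noises.

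As in the proofs of [1, Theorems 1 and 2], two secrets are compared with the same side data, either fixed or drawn from a common law. The attacker sees all transmitted messages up to an arbitrary time $T_2\ge T_1$. The attacker may also know the side data, which covers collusion with the other input holders.

## III. Main result

### A. Algorithm

The participants transmit

$$
\bar y_k=y_k+\eta_k\quad(k\ge1),\qquad \bar u_{i,k}=u_{i,k}+\xi_{i,k}\quad(k\ge0),
$$

where $\eta_k\sim L(0,b_0)$ and $\xi_{i,k}\sim L(0,b_i)$. At earlier times these quantities are zero. Let $\bar\varphi_k$ be the regressor formed from the transmitted values. Starting from a given $\theta_0$ and $\bar P_0^{-1}=\alpha I$ with $\alpha>0$, the data center computes

$$
\begin{aligned}
\bar a_k&=(1+\bar\varphi_k^T\bar P_k\bar\varphi_k)^{-1},\\
\theta_{k+1}&=\theta_k+\bar a_k\bar P_k\bar\varphi_k(\bar y_{k+1}-\bar\varphi_k^T\theta_k),\\
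\bar P_{k+1}^{-1}&=\bar P_k^{-1}+\bar\varphi_k\bar\varphi_k^T .
\end{aligned}\tag{2}
$$

We write

$$
\tilde\theta_k=\theta-\theta_k,\qquad \mu_k=\lambda_{\min}(\bar P_k^{-1}),\qquad r_k=e+\sum_{t=0}^k\|\bar\varphi_t\|^2 .
$$

### B. Privacy analysis

**Definition 1.** Algorithm (2) is *$\varepsilon$-differentially private under $\delta$-adjacency* for a participant if the attacker's observation $\mathcal M$ satisfies

$$
\mathbb P(\mathcal M(x)\in B)\le e^\varepsilon\,\mathbb P(\mathcal M(x')\in B)
$$

for all Borel sets $B$ and all secrets $x,x'$ of that participant with $\|x-x'\|_1\le\delta$.

**Assumption 1.** The polynomial $1-a_1z-\dots-a_pz^p$ has no zero in $|z|\le1$.

**Assumption 2.** The variables $\eta_k$ and $\xi_{i,k}$ are mutually independent, and their family is independent of the outputs, inputs and system noises.

For $p\ge1$, let $A$ be the companion matrix that maps $(x_1,\dots,x_p)^T$ to $(x_2,\dots,x_p,\sum_ja_jx_{p+1-j})^T$. Its spectral radius is less than one by Assumption 1. Fix any $c_0>0$ and $\lambda\in(0,1)$ such that $\|A^j\|\le c_0\lambda^j$ for all $j\ge0$. The constants of [1] are

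$$
C_1=1+\frac{\sqrt p\,c_0\lambda}{1-\lambda},\qquad C_{i,2}=C_1\sum_{j=1}^{q_i}|b_{i,j}|,
$$

with $C_1=1$ when $p=0$. Given $\varepsilon,\delta>0$, the noise scales are required to satisfy

$$
\frac{C_1\delta}{b_0}\le\varepsilon,\qquad
\Big(\frac{C_{i,2}}{b_0}+\frac1{b_i}\Big)\delta\le\varepsilon\quad(1\le i\le m). \tag{3}
$$

**Theorem 1** (Privacy of all participants). *Under Assumptions 1 and 2 and condition (3), Algorithm (2) is $\varepsilon$-differentially private under $\delta$-adjacency for every participant.*

**Proof.** Suppose that a sequence $f$ vanishes for $k\le0$ and satisfies $f_{k+1}=\sum_ja_jf_{k+1-j}$ for $k\ge T$. Then

$$
\|f\|_1\le C_1\sum_{k\le T}|f_k|. \tag{4}
$$

This is trivial for $p=0$. For $p\ge1$, the value $f_{T+j}$ is the last entry of $A^j(f_{T-p+1},\dots,f_T)^T$. Hence $|f_{T+j}|\le c_0\lambda^j\sum_{k\le T}|f_k|$, and summing over $j\ge1$ gives (4).

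Fix the side data and two adjacent secrets, and let $\Delta y,\Delta u_i$ be the differences of the resulting trajectories. The messages up to time $T_2$ have product Laplace densities. By the triangle inequality, the ratio of the two densities is everywhere at most

$$
\exp\Big(\frac{\|\Delta y\|_1}{b_0}+\sum_{i=1}^m\frac{\|\Delta u_i\|_1}{b_i}\Big). \tag{5}
$$

For $\mathcal P_0$ the inputs agree, and (4) with $T=T_1$ gives $\|\Delta y\|_1\le C_1\delta$.

For $\mathcal P_i$ only the $i$th input differs, and $\|\Delta u_i\|_1\le\delta$. Let $f$ be the impulse response, that is, the sequence above with $T=1$ and $f_1=1$. By linearity,

$$
\Delta y_k=\sum_{t\ge0}f_{k-t}\sum_{j=1}^{q_i}b_{i,j}\Delta u_{i,t+1-j},
$$

so $\|\Delta y\|_1\le C_{i,2}\delta$ by (4).

In both cases (3) bounds (5) by $e^\varepsilon$. Integrating over the messages, and then over the side data if they are random, proves the claim. The estimates $\theta_k$ are functions of the messages, so they are covered as well. $\blacksquare$

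### C. Performance analysis

**Assumption 3.** $\{\omega_k,\mathscr F_k\}$ is a martingale difference sequence, and $\sup_kE(|\omega_{k+1}|^\beta\mid\mathscr F_k)<\infty$ a.s. for some $\beta\ge2$.

**Assumption 4.** Each $\varphi_k$ is $\mathscr F_k$-measurable.

The first excitation condition of [1] is that, for some $\kappa>1$, almost surely

$$
\begin{cases}
\ln r_{k-1}\,\big(\ln(e+\ln r_{k-1})\big)^\kappa=o(\mu_k), & \beta=2,\\[2pt]
\ln r_{k-1}=o(\mu_k), & \beta>2.
\end{cases}\tag{6}
$$

Since $r_k\ge e$, this forces the nondecreasing sequence $\mu_k$ to tend to infinity.

All that we need about the algorithm is contained in the following deterministic lemma.

**Lemma 1.** *For arbitrary data and every $k\ge1$,*

$$
\mu_k\|\tilde\theta_k\|^2\le\alpha\|\tilde\theta_0\|^2+\sum_{t<k}\Big[(\bar y_{t+1}-\bar\varphi_t^T\theta)^2-\bar a_t^2(\bar y_{t+1}-\bar\varphi_t^T\theta_t)^2\Big], \tag{7}
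$$

$$
\sum_{t<k}(1-\bar a_t^2)\le2n\ln(1+r_{k-1}/\alpha). \tag{8}
$$

**Proof.** Consider the least-squares criterion

$$
J_k(x)=\alpha\|x-\theta_0\|^2+\sum_{t<k}(\bar y_{t+1}-\bar\varphi_t^Tx)^2 .
$$

Since $\bar a_t\bar P_{t+1}^{-1}\bar P_t\bar\varphi_t=\bar\varphi_t$, the update (2) gives $\bar P_{t+1}^{-1}\theta_{t+1}=\bar P_t^{-1}\theta_t+\bar\varphi_t\bar y_{t+1}$. Thus $\theta_k$ solves the normal equations of $J_k$. It therefore minimizes $J_k$, and

$$
\mu_k\|\tilde\theta_k\|^2\le\tilde\theta_k^T\bar P_k^{-1}\tilde\theta_k=J_k(\theta)-J_k(\theta_k).
$$

Minimality gives $J_t(\theta_{t+1})\ge J_t(\theta_t)$. Consequently,

$$
J_{t+1}(\theta_{t+1})-J_t(\theta_t)\ge(\bar y_{t+1}-\bar\varphi_t^T\theta_{t+1})^2=\bar a_t^2(\bar y_{t+1}-\bar\varphi_t^T\theta_t)^2,
$$

where the equality follows from (2). Summing over $t<k$ and using $J_0(\theta_0)=0$ proves (7).

The rank-one determinant formula gives

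$$
1-\bar a_t^2\le-2\ln\bar a_t=2\ln\frac{\det\bar P_{t+1}^{-1}}{\det\bar P_t^{-1}} .
$$

The right side telescopes, and every eigenvalue of $\bar P_k^{-1}$ is at most $\alpha+r_{k-1}$. This proves (8). $\blacksquare$

Next we recall the classical scalar strong law for martingales.

**Lemma 2** (Chow). *Let $1\le\rho\le2$. Let $\{X_t\}$ be adapted to a filtration $\{\mathscr G_t\}$, with $E(X_{t+1}\mid\mathscr G_t)=0$ and $\sup_tE(|X_{t+1}|^\rho\mid\mathscr G_t)<\infty$ a.s. Let $w_t$ and $N_{t+1}$ be $\mathscr G_t$-measurable, with $0<N_t\uparrow\infty$ a.s. If $\sum_t|w_t/N_{t+1}|^\rho<\infty$ a.s., then*

$$
\sum_{t<k}w_tX_{t+1}=o(N_k)\quad\text{a.s.}
$$

**Proof.** Chow's theorem [15], [16, Theorem 2.17] states that a series $\sum_tY_{t+1}$ of martingale differences converges a.s. on the event $\{\sum_tE(|Y_{t+1}|^\rho\mid\mathscr G_t)<\infty\}$. Apply it to $Y_{t+1}=w_tX_{t+1}/N_{t+1}$ and use Kronecker's lemma. To ensure integrability, first multiply $Y_{t+1}$ by the indicator of $\{\sum_{j\le t}E(|Y_{j+1}|^\rho\mid\mathscr G_j)\le K\}$. On almost every path, some integer $K$ leaves all the terms unchanged. $\blacksquare$

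The perturbation of the regressors is measured by

$$
d_t=\theta^T(\varphi_t-\bar\varphi_t),\qquad D_k=\sum_{t<k}d_t^2 .
$$

**Lemma 3.** *Under Assumptions 2–4 and condition (6),*

$$
\|\tilde\theta_k\|^2\le(1+o(1))\frac{D_k}{\mu_k}+o(1)\quad\text{a.s.} \tag{9}
$$

**Proof.** Both (6) and (9) depend only on the joint law of the system variables and the privacy noises. This is a product law by Assumption 2, so we may take the privacy noises to be independent of $\bigvee_t\mathscr F_t$. Let $\mathscr G_t$ be generated by $\mathscr F_t$ and the privacy noises up to time $t$. Then $v_t=\omega_t+\eta_t$ is a martingale difference sequence with $\sup_tE(|v_{t+1}|^\beta\mid\mathscr G_t)<\infty$ a.s.

Put

$$
g_t=\bar a_t(\theta^T\varphi_t-\theta_t^T\bar\varphi_t),\qquad \Gamma_k=\sum_{t<k}g_t^2,\qquad h_t=1-\bar a_t^2\in[0,1].
$$

The variables $\bar a_t,d_t,g_t,h_t$ and $\mu_{t+1}$ are $\mathscr G_t$-measurable. The summand in (7) equals $(d_t+v_{t+1})^2-(g_t+\bar a_tv_{t+1})^2$, so

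$$
\mu_k\|\tilde\theta_k\|^2\le\alpha\|\tilde\theta_0\|^2+D_k-\Gamma_k+2\sum_{t<k}(d_t-\bar a_tg_t)v_{t+1}+\sum_{t<k}h_tv_{t+1}^2 . \tag{10}
$$

*1) The linear sum.* Let $N_k=\mu_k+D_k+\Gamma_k$. Since $(d_t-\bar a_tg_t)^2\le2(N_{t+1}-N_t)$,

$$
\sum_t\frac{(d_t-\bar a_tg_t)^2}{N_{t+1}^2}\le2\sum_t\Big(\frac1{N_t}-\frac1{N_{t+1}}\Big)\le\frac2\alpha .
$$

By Lemma 2 with $\rho=2$, the linear sum is $o(\mu_k+D_k+\Gamma_k)$.

*2) The quadratic sum.* Let $\rho=\min\{\beta/2,2\}$ and $H_k=e+\sum_{t<k}h_t$. By (8), $H_k=O(\ln r_{k-1})$. Hence (6) gives

$$
H_k=o(\mu_k),\qquad H_k(\ln H_k)^\kappa=O(\mu_k^\rho).
$$

The second relation follows directly from (6) if $\beta=2$. If $\beta>2$, it follows from the first because $\rho>1$. Since $h_t^\rho\le h_t=H_{t+1}-H_t$, there is a finite random $C$ such that

$$
\sum_t\Big(\frac{h_t}{\mu_{t+1}}\Big)^\rho\le C\sum_t\frac{H_{t+1}-H_t}{H_{t+1}(\ln H_{t+1})^\kappa}\le C\int_e^\infty\frac{dx}{x(\ln x)^\kappa}<\infty .
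$$

Let $\sigma_t^2=E(v_{t+1}^2\mid\mathscr G_t)$. Because $2\le2\rho\le\beta$, both $\sigma_t^2$ and the conditional $\rho$th absolute moment of $v_{t+1}^2-\sigma_t^2$ are a.s. bounded in $t$. Lemma 2, with normalizer $\mu_k$, yields

$$
\sum_{t<k}h_tv_{t+1}^2=\sum_{t<k}h_t\sigma_t^2+o(\mu_k)=O(H_k)+o(\mu_k)=o(\mu_k).
$$

Inserting the two estimates into (10), we obtain

$$
\mu_k\|\tilde\theta_k\|^2\le(1+o(1))D_k-(1-o(1))\Gamma_k+o(\mu_k).
$$

The term containing $\Gamma_k$ is eventually nonpositive. Dropping it and dividing by $\mu_k$ proves (9). $\blacksquare$

We can now prove the main theorem. Define

$$
\nu^2=2b_0^2\sum_{j=1}^pa_j^2+2\sum_{i=1}^mb_i^2\sum_{j=1}^{q_i}b_{i,j}^2 .
$$

**Theorem 2** (Privacy and estimation error). *Suppose that Assumptions 1–4 and conditions (3) and (6) hold, and that*

$$
\gamma_1=\liminf_{k\to\infty}\frac{\mu_k}{k}>0\quad\text{a.s.}
$$

*Then:*

*i. Algorithm (2) is $\varepsilon$-differentially private under $\delta$-adjacency for every participant.*

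*ii. Almost surely,*

$$
\limsup_{k\to\infty}\|\tilde\theta_k\|\le\sqrt{\frac{\nu^2}{\gamma_1}}\le\sqrt2\,\|\theta\|\sqrt{\frac{pb_0^2+\sum_{i=1}^mq_ib_i^2}{\gamma_1}} . \tag{11}
$$

**Proof.** Part i is Theorem 1. For part ii, write

$$
-d_t=\sum_{j=1}^pa_j\eta_{t+1-j}+\sum_{i=1}^m\sum_{j=1}^{q_i}b_{i,j}\xi_{i,t+1-j}.
$$

For $t\ge n$, the variables $d_t,d_{t+n},d_{t+2n},\dots$ involve disjoint sets of noises. They are therefore independent and identically distributed, with second moment $\nu^2$. Kolmogorov's strong law, applied to each residue class modulo $n$, gives $D_k/k\to\nu^2$ a.s. The first inequality in (11) now follows from (9). The second holds because each squared coordinate of $\theta$ is at most $\|\theta\|^2$. $\blacksquare$

**Remark 1.** Theorem 4 of [1] has the same hypotheses, and its bound is the last expression in (11) with $2$ in place of $\sqrt2$. It is written there with $\lim$, which must be read as $\limsup$, as in [1, Corollary 3]. Section IV shows that the limit need not exist.

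**Remark 2.** The consistency result [1, Theorem 5] also follows. The proof of Lemma 3 remains valid when $\xi_{i,k}\equiv0$. If in addition $p=0$, then $D_k=0$, and (9) gives $\theta_k\to\theta$ a.s. without any condition on $\gamma_1$. The privacy of $\mathcal P_0$ is unaffected, since the inputs belong to its side data.

## IV. Example

Take $p=0$, $m=q_1=1$ and $\omega_k\equiv0$, so that $y_{k+1}=\theta u_{1,k}$. Let $\theta\ne0$ and choose $b_0,b_1$ to satisfy (3). Let the input be deterministic and consist of alternating blocks of zeros and ones. Make the blocks grow so fast that $\pi_k=k^{-1}\sum_{t<k}u_{1,t}$ has lower limit $0$ and upper limit $1$.

The strong law for independent variables with bounded variances gives, almost surely,

$$
\frac1k\sum_{t<k}\bar u_{1,t}^2=\pi_k+2b_1^2+o(1),\qquad
\frac1k\sum_{t<k}\bar u_{1,t}\bar y_{t+1}=\theta\pi_k+o(1).
$$

Thus $r_k=O(k)$ and $\gamma_1=2b_1^2$, so all hypotheses of Theorem 2 hold. The normal equation gives

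$$
\tilde\theta_k=\frac{2b_1^2}{\pi_k+2b_1^2}\,\theta+o(1).
$$

Since $\nu^2=2b_1^2\theta^2$,

$$
\limsup_{k\to\infty}|\tilde\theta_k|=|\theta|=\sqrt{\frac{\nu^2}{\gamma_1}},\qquad
\liminf_{k\to\infty}|\tilde\theta_k|=\frac{2b_1^2}{1+2b_1^2}\,|\theta|<|\theta| .
$$

Both inequalities in (11) are equalities for this system, and the error has no limit.

## V. Conclusions

The main theorem of [1] follows from a ratio of Laplace densities, the minimizing property of least squares, and scalar strong laws. Comparing the residual of the true parameter with that of the updated estimate removes the Lyapunov recursion. It also yields an error bound whose constant cannot be lowered under the stated hypotheses.

## References

[1] J. Tan, J. Wang and J.-F. Zhang, "Differentially private recursive least squares estimation for ARX systems with multi-participants," arXiv:2502.20700, 2025.

[2] C. Dwork, F. McSherry, K. Nissim and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. Theory of Cryptography Conference*, 2006, pp. 265–284.

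[3] J. Le Ny and G. J. Pappas, "Differentially private filtering," *IEEE Trans. Automat. Control*, vol. 59, no. 2, pp. 341–354, 2014.

[4] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, no. 1, pp. 154–166, 1982.

[5] L. Guo, "Convergence and logarithm laws of self-tuning regulators," *Automatica*, vol. 31, no. 3, pp. 435–450, 1995.

[6] H.-F. Chen and W. Zhao, *Recursive Identification and Parameter Estimation*. CRC Press, 2014.

[7] Z. Liu, "Control and identification in least-squares self-tuning regulation with unknown input gain," arXiv:2609.11831, 2026.

[8] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. System Sci.*, vol. 71, no. 3, pp. 291–307, 2005.

[9] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

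[10] K. S. Azoury and M. K. Warmuth, "Relative loss bounds for on-line density estimation with the exponential family of distributions," *Machine Learning*, vol. 43, no. 3, pp. 211–246, 2001.

[11] F. Zhdanov and Y. Kalnishkan, "An identity for kernel ridge regression," arXiv:1112.1390, 2011.

[12] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári, "Online-to-confidence-set conversions and application to sparse stochastic bandits," in *Proc. AISTATS*, 2012, pp. 1–9.

[13] E. Clerico, H. Flynn, W. Kotłowski and G. Neu, "Confidence sequences for generalized linear models via regret analysis," arXiv:2504.16555, 2025.

[14] F. Chen, J. Qian, A. Rakhlin and N. Zhivotovskiy, "Self-normalized martingales and uniform regret bounds for linear regression," in *Proc. Conference on Learning Theory*, PMLR 336, 2026, pp. 1312–1340.

[15] Y. S. Chow, "Local convergence of martingales and the law of large numbers," *Ann. Math. Statist.*, vol. 36, no. 2, pp. 552–558, 1965.

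[16] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.
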